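\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tp}{\hat{\theta}^P}

\title{Per-instance Privacy, Plainly Proved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Redberg and Wang's exact formula for the \emph{ex-post} per-instance privacy loss of objective perturbation, for all convex twice-differentiable losses. Earlier analyses rest on the nonlinear change-of-variables theorem. We replace it with one Gaussian integral, evaluated in two orders, in which the regularizer supplies the bound needed for dominated convergence. We also revisit the companion theorem on publishing the losses. Its privacy guarantees have a one-paragraph proof. Its accuracy guarantee is false as printed, and we prove a corrected version.
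\end{abstract}

\section{Introduction}

A model trained on sensitive data reveals more about some people than about others. Differential privacy (DP) \citep{dwork2006} summarizes all of these risks with one worst-case number. Per-instance differential privacy (pDP) \citep{wang2019} measures the risk to a given person relative to a given dataset.

\citet[Theorem 6]{redberg2021} computed this risk exactly for objective perturbation, as a function of the released model. Their proof sets up a bijection between the noise and the output, invokes the change-of-variables theorem for that bijection, and applies the matrix determinant lemma recursively to its Jacobian.

The analytic work in that argument lies in the theorem it invokes. Since the losses are only assumed twice differentiable, their Hessians may be discontinuous, and the calculus version for $C^1$ maps does not suffice. The standard version that does suffice \citep[Theorem 7.26]{rudin1987} is proved using differentiation of measures and Brouwer's fixed point theorem. We show that none of this is needed. This paper contains the following results:
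\begin{itemize}
\item We prove the exact loss formula at full strength (Theorem~\ref{thm:main}). The analytic part consists of two displayed equations, justified by Tonelli's theorem, affine substitution and dominated convergence. It uses no nonlinear change of variables and no inverse function theorem.
\item We examine the second main result of \citet[Theorem 10]{redberg2021}, the privacy report. We prove its two privacy statements, refute its accuracy statement (Proposition~\ref{prop:counter}), and give a corrected report with a short analysis (Theorem~\ref{thm:report}). The proof of Theorem~\ref{thm:main} is independent of this part.
\end{itemize}

\subsection{Related Work}

Objective perturbation and its analysis by change of variables are due to \citet{chaudhuri2011}, and the Gaussian version to \citet{kifer2012}. \citet{redberg2021} combined pDP with the \emph{ex-post} viewpoint of \citet{ligett2017}; the statements of Theorem~\ref{thm:main} and Corollary~\ref{cor:glm} are theirs. Later analyses, including the sharper accounting of \citet{redberg2023} and the extension to gradient descent by \citet{watkins2026}, also go through a change of variables. We know of no earlier proof of the loss formula that avoids it. The change-of-variables theorem has elementary proofs for maps that are at least $C^1$ \citep{lax1999,liu2017}, and a version for gradients of general convex functions \citep{mccann1997}.

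Our method is borrowed from the study of random equations. Locating a zero by integrating an approximate delta function is the counting device of \citet{kac1943}, which underlies the Kac--Rice formula \citep{azais2009}. Related formulas give the densities of M-estimators \citep{skovgaard1990,almudevar2000}. What we add is the observation that, for objective perturbation, strong convexity makes this device rigorous in one line, with no continuity or upper bound on the Hessian. The auxiliary measure in our proof is a Gaussian analogue of the $K$-norm gradient mechanism of \citet{reimherr2019}, who noted that their mechanism differs from objective perturbation by a Hessian determinant.

\section{Preliminaries}

\subsection{Symbols and Notation}

For a dataset $D$ and a data point $z=(x,y)$, the neighbor $D_{\pm z}$ is obtained by inserting $z$ when $z\notin D$ and deleting it when $z\in D$. In the symbols $\pm$ and $\mp$, the upper sign always refers to insertion. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and
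\[
\varphi_t(w)=(2\pi t^2)^{-d/2}e^{-\|w\|^2/(2t^2)}
\]
for the density of $\cN(0,t^2I_d)$.

\subsection{Differential Privacy}

\begin{defn}[pDP and DP]
An algorithm $\cA$ is $(\epsilon,\delta)$-pDP at $(D,z)$ if $\Pr[\cA(D)\in S]\le e^\epsilon\Pr[\cA(D_{\pm z})\in S]+\delta$ for every measurable $S$, and likewise with the two datasets exchanged. It is $(\epsilon,\delta)$-DP if this holds at every $(D,z)$.
\end{defn}

\begin{defn}[\emph{Ex-post} pDP loss; \citealp{redberg2021}]
Let $p_D$ denote the density of $\cA(D)$. The \emph{ex-post} pDP loss at an outcome $\theta$ is $\big|\log\big(p_D(\theta)/p_{D_{\pm z}}(\theta)\big)\big|$.
\end{defn}

A density is determined only almost everywhere. We use the version \eqref{eq:density} below. It is the version used by Redberg and Wang, and it is the unique continuous one when the Hessian is continuous.

\subsection{Problem Setting}

The setting is that of \citet{redberg2021}. The losses $\ell(\cdot\,;z)$ and the regularizer $r$ are convex and twice differentiable on $\R^d$, the parameters $\lambda$ and $\sigma$ are positive, and
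\[
J(\theta;D)=\sum_{z_i\in D}\ell(\theta;z_i)+r(\theta)+\frac{\lambda}{2}\|\theta\|^2 .
\]
We write $J(\theta)$ when $D$ is understood. At the outcome $\theta$ under consideration, we abbreviate
\[
g=\nabla J(\theta;D),\qquad H=\nabla^2J(\theta;D),\qquad v=\nabla\ell(\theta;z),\qquad A=\nabla^2\ell(\theta;z).
\]
Passing from $D$ to $D_{\pm z}$ replaces $(g,H)$ with $(g\pm v,H\pm A)$. By convexity, $A\succeq0$, $H\succeq\lambda I_d$ and $H\pm A\succeq\lambda I_d$. A generalized linear model (GLM) has $\ell(\theta;z)=f(x^T\theta;y)$, so that $v=f'x$ and $A=f''xx^T$.

\subsection{Objective Perturbation}

The mechanism draws $b\sim\cN(0,\sigma^2I_d)$ and releases
\begin{equation}\label{eq:foc}
\tp=\argmin_{\theta\in\R^d}\,J(\theta)+b^T\theta,\qquad\text{so that}\qquad b=-\nabla J(\tp).
\end{equation}
Strong convexity gives a unique minimizer. It also gives $h^T(\nabla J(\theta+h)-\nabla J(\theta))\ge\lambda\|h\|^2$, and hence
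\begin{equation}\label{eq:expand}
\|\nabla J(\theta+h)-\nabla J(\theta)\|\ge\lambda\|h\|\qquad\text{for all }\theta,h\in\R^d.
\end{equation}
All integrands below are measurable: $\tp$ is Lipschitz in $b$ by \eqref{eq:expand}, and $\nabla^2J$ is a pointwise limit of continuous difference quotients.

\section{Computing and Publishing the pDP Losses}

\subsection{pDP Analysis of Objective Perturbation}

We begin with the main theorem. Redberg and Wang write $\nabla b(\theta;D)$ for the matrix that appears here as $-H$.

\begin{theorem}[\emph{Ex-post} pDP loss for a convex loss function; {\citealp[Theorem 6]{redberg2021}}]\label{thm:main}
For every dataset $D$, target $z$ and outcome $\theta\in\R^d$, the \emph{ex-post} pDP loss of objective perturbation is
\[
\epsilon_1(\theta,D,D_{\pm z})=\bigg|-\log\prod_{j=1}^d(1\mp\mu_j)+\frac{\|v\|^2}{2\sigma^2}\pm\frac{g^Tv}{\sigma^2}\bigg|,
\]
where $A=\sum_{k=1}^d\lambda_ku_ku_k^T$ is an orthonormal eigendecomposition and
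\[
\mu_j=\lambda_ju_j^T\Big(-H\mp\sum_{k<j}\lambda_ku_ku_k^T\Big)^{-1}u_j .
\]
\end{theorem}

\begin{proof}
Let $\psi\ge0$ be continuous with compact support, and let $t>0$. Gaussian variances add under convolution, so $\E\,\varphi_t(w+b)=\varphi_{\sqrt{\sigma^2+t^2}}(w)$. Apply Tonelli's theorem, then substitute $\theta=\tp+th$ and use \eqref{eq:foc}:
\begin{align*}
\int\psi(\theta)\,\varphi_{\sqrt{\sigma^2+t^2}}\big(\nabla J(\theta)\big)\,d\theta
&=\E\int\psi(\theta)\,\varphi_t\big(\nabla J(\theta)+b\big)\,d\theta\\
&=\E\int\psi(\tp+th)\,\varphi_1\bigg(\frac{\nabla J(\tp+th)-\nabla J(\tp)}{t}\bigg)\,dh .
\end{align*}
The first integrand is at most $\varphi_\sigma(0)\psi(\theta)$. By \eqref{eq:expand}, the last is at most $\|\psi\|_\infty\,\varphi_1(\lambda h)$. Dominated convergence as $t\to0$ therefore gives
\[
\int\psi(\theta)\,\varphi_\sigma\big(\nabla J(\theta)\big)\,d\theta
=\E\bigg[\psi(\tp)\int\varphi_1\big(\nabla^2J(\tp)\,h\big)\,dh\bigg]
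=\E\bigg[\frac{\psi(\tp)}{\det\nabla^2J(\tp)}\bigg].
\]
Since $\psi$ is arbitrary, the law of $\tp$ weighted by $1/\det\nabla^2J\in(0,\lambda^{-d}]$ is the measure $\varphi_\sigma(\nabla J(\theta))\,d\theta$. Undoing the weight, $\tp$ has density
\begin{equation}\label{eq:density}
p_D(\theta)=\varphi_\sigma(g)\det H .
\end{equation}
The same formula for $D_{\pm z}$ reads $\varphi_\sigma(g\pm v)\det(H\pm A)$, so
\begin{equation}\label{eq:ratio}
\log\frac{p_D(\theta)}{p_{D_{\pm z}}(\theta)}=-\log\frac{\det(H\pm A)}{\det H}+\frac{\|v\|^2}{2\sigma^2}\pm\frac{g^Tv}{\sigma^2}.
\end{equation}

It remains to match the notation of the statement. The matrices $H_j=H\pm\sum_{k\le j}\lambda_ku_ku_k^T$ lie between $H$ and $H\pm A$ in the semidefinite order, so they are positive definite. In the basis $u_1,\dots,u_d$, the matrix $H_{j-1}^{-1}H_j$ agrees with the identity outside column $j$. Its determinant is thus its $(j,j)$ entry, $1\pm\lambda_ju_j^TH_{j-1}^{-1}u_j=1\mp\mu_j$. The product over $j$ telescopes to $\det(H\pm A)/\det H$.
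\end{proof}

For a GLM with $x\neq 0$, take $u_1=x/\|x\|$ and $\lambda_1=f''\|x\|^2$; the other eigenvalues vanish. This gives the following formula, which is trivial when $x=0$.

\begin{corollary}[\emph{Ex-post} pDP loss for GLMs; {\citealp[Corollary 7]{redberg2021}}]\label{cor:glm}
If $\ell(\theta;z)=f(x^T\theta;y)$, then
\[
\epsilon_1(\theta,D,D_{\pm z})=\bigg|-\log\big(1\pm f''\,x^TH^{-1}x\big)+\frac{(f')^2\|x\|^2}{2\sigma^2}\pm\frac{f'\,g^Tx}{\sigma^2}\bigg| .
\]
\end{corollary}

\noindent\textbf{Where the simplification lies.}
The algebra after \eqref{eq:density} is a condensed form of Redberg and Wang's. The saving is in reaching \eqref{eq:density}, the step that earlier proofs delegate to the change-of-variables theorem. That step carries the content of the result. Indeed, for $D=\emptyset$ and $r=0$ the density $p_D$ is an explicit Gaussian, and \eqref{eq:ratio} \emph{is} the change-of-variables formula for a Gaussian measure and the map $\theta\mapsto\nabla\ell(\theta;z)+\lambda\theta$. Our proof establishes it without estimating the volume of any image set and without differentiating the inverse map. The Hessian enters only as the pointwise limit of a difference quotient, and the existence of a density comes out of the same calculation.

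\subsection{Releasing the pDP losses}

Given the outcome $\tp$, the loss depends on the other individuals only through $g$ and $H$. Redberg and Wang release
\begin{equation}\label{eq:release}
\hat g=g+e,\qquad \hat H=H+G,\qquad G=\tfrac{1}{\sqrt2}(Z+Z^T),
\end{equation}
where $e\sim\cN(0,\sigma_2^2I_d)$, the $d\times d$ matrix $Z$ has i.i.d.\ $\cN(0,\sigma_3^2)$ entries, and $b,e,Z$ are independent.\footnote{Their Algorithm 2 omits $\nabla^2r(\tp)$ from $H$. This term is public and does not affect privacy.} The Hessian release is their variant of the mechanism of \citet{dwork2014}.

Call a \emph{report} any measurable function $\bar\epsilon$ of $(\tp,\hat g,\hat H)$, the target $z$, and whether $z\in D$. The last two inputs are supplied by the target herself. Put $q=\sqrt{2\log(2/\rho)}$. Statement 3 of \citet[Theorem 10]{redberg2021} asserts that, for GLMs and large enough $\lambda$, their report satisfies
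\begin{equation}\label{eq:claim}
\epsilon_1\le\bar\epsilon\le12\,\epsilon_1+\frac{q\|v\|}{\sigma_2}
\end{equation}
with probability $1-3\rho$. We do not prove this statement, because it is false. In the stated generality, no report can achieve it.

\begin{proposition}[The printed accuracy guarantee fails]\label{prop:counter}
Let $d=1$, $\ell(\theta;z)=x\theta$, $r=0$, $\sigma=1$, $\sigma_2=16$ and $\rho=10^{-3}$. For any $\lambda,\sigma_3>0$ and any report, there are $D$ and $z$ for which \eqref{eq:claim} fails with probability greater than $3\rho$.
\end{proposition}

\begin{proof}[Proof sketch]
The terms of \eqref{eq:ratio} can cancel. We exhibit two datasets that the releases cannot reliably distinguish, and a set of outcomes on which the terms nearly cancel for just one of them. Appendix~\ref{app:counter} has the complete proof.
\end{proof}

\subsection{The privacy report}

A valid guarantee is obtained by keeping the releases \eqref{eq:release}, estimating the \emph{signed} quantity \eqref{eq:ratio}, and adding an error margin. For $K\succ0$, let
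\[
T(K)=\log\frac{\det(K+A)}{\det K}=\log\det\big(I_d+A^{1/2}K^{-1}A^{1/2}\big)\ge0 .
\]
Set $(K,\hat K)=(H,\hat H)$ if $z\notin D$, and $(K,\hat K)=(H-A,\hat H-A)$ if $z\in D$. Then $K\succeq\lambda I_d$ is the Hessian for the smaller dataset, and the first term of \eqref{eq:ratio} is $\mp T(K)$. The report is
\begin{equation}\label{eq:report}
\bar\epsilon=\bigg|\mp T(\hat K)+\frac{\|v\|^2}{2\sigma^2}\pm\frac{\hat g^Tv}{\sigma^2}\bigg|+m,\qquad m=\frac{T(\hat K)}{2}+\frac{\sigma_2\,q\|v\|}{\sigma^2},
\end{equation}
with $\bar\epsilon=\infty$ if $\hat K$ is not positive definite.

\begin{theorem}[Corrected privacy report]\label{thm:report}
Let $\delta,\rho\in(0,1)$.
\begin{enumerate}
\item With $\tp$ held fixed, the release \eqref{eq:release} is $\big(\frac{\Delta^2}{2}+\Delta\sqrt{2\log(1/\delta)},\,\delta\big)$-pDP at $(D,z)$, where
\[
\Delta^2=\frac{\|v\|^2}{\sigma_2^2}+\frac{\|A\|_F^2}{2\sigma_3^2}.
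\]
\item If $\|v\|\le\xi$ and $\|A\|_F\le\beta$ for all $\theta$ and $z$, the same bound holds as a DP guarantee with $\Delta^2=\xi^2/\sigma_2^2+\beta^2/(2\sigma_3^2)$.
\item Suppose $\Pr[\|G\|>\lambda/2]\le\rho$, and fix $D$ and $z$. With probability at least $1-2\rho$, the report \eqref{eq:report} satisfies
\[
\epsilon_1\le\bar\epsilon\le\epsilon_1+2T(K)+\frac{2\sigma_2\,q\|v\|}{\sigma^2}.
\]
For a GLM, with probability at least $1-3\rho$,
\[
\epsilon_1\le\bar\epsilon\le3\,\epsilon_1+\frac{\|v\|^2+2(\sigma+\sigma_2)\,q\|v\|}{\sigma^2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:report}.

\medskip
\noindent\textbf{Comparison with the printed guarantees.}
For GLMs, $\|v\|=|f'|\|x\|$ and $\|A\|_F=f''\|x\|^2$. Statements 1 and 2 are then the two privacy statements of \citet[Theorem 10]{redberg2021}, reading $\sigma_3^2$ for the misprinted $\sigma_3^3$. If $\xi\le\sigma$ and $\sigma_2\le\sigma/4$, then since $q>1$, our last additive term is at most $(1+\frac52q)\|v\|/\sigma\le q\|v\|/\sigma_2$. In this regime the corrected report achieves \eqref{eq:claim} with $3$ in place of $12$.

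\medskip
\noindent\textbf{The condition on $\lambda$.}
Their Algorithm 2 requires $\lambda/2$ to be at least the $(1-\rho/2)$-quantile of the top eigenvalue of $G$. This implies the hypothesis of Statement 3, because $G$ and $-G$ have the same law. The correction therefore needs no extra regularization.

\section{Conclusion}

The exact \emph{ex-post} pDP loss of objective perturbation follows from smoothing the first-order condition with a Gaussian kernel and letting its width tend to zero. The ridge term, already present for the sake of privacy, justifies the limit. The resulting determinant formula also yields a short analysis of a corrected privacy report.

The argument uses the unconstrained first-order condition. Finding an equally short treatment of outcomes on the boundary of a constraint set is a natural next question.

\appendix

\section{Omitted Proofs}

\subsection{Proof for the counterexample}\label{app:counter}

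\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $z=(1,1)$ and $D_s=\{(s,0)\}$ for $s\in\{0,1\}$, so that $z\notin D_s$, $v=1$ and $A=0$. Let $W=-\lambda\tp$. Under $D_s$ we have $W=s+b$ and $g=s-W$, and Theorem~\ref{thm:main} gives $\epsilon_1=|\frac12+s-W|$.

Suppose $|W-\frac12|\le\frac1{48}$. Since $q=\sqrt{2\log2000}<4$, the inequalities \eqref{eq:claim} require $\bar\epsilon<\frac{12}{48}+\frac4{16}=\frac12$ under $D_0$. Under $D_1$ they require $\bar\epsilon\ge\frac{47}{48}$. Whatever value the report takes is thus wrong for at least one of the two datasets.

Under $D_s$, the pair $(W,\hat g)$ has density $\pi_s(w,a)=\varphi_1(w-s)\,\varphi_{16}(a-s+w)$. The release $\hat H=\lambda+G$ is independent of this pair, and its law does not depend on $s$. The two failure probabilities therefore sum to at least
\[
\int_{|w-1/2|\le1/48}\int_\R\min\{\pi_0,\pi_1\}\,da\,dw
\ \ge\ \frac1{24}\,\varphi_1\Big(\frac{25}{48}\Big)\Big(1-\frac1{16\sqrt{2\pi}}\Big)\ >\ 0.014\ >\ 6\rho .
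\]
Here we used that two normal laws with standard deviation $16$ and means one apart have total variation distance $\Pr[|\cN(0,16^2)|\le\frac12]\le1/(16\sqrt{2\pi})$. One of the failure probabilities must exceed $3\rho$.
\end{proof}

\subsection{Proof for the privacy report}\label{app:report}

\begin{proof}[Proof of Theorem~\ref{thm:report}]
\emph{Privacy.} Let $M=H/\sqrt2+Z$. Then $\hat H=(M+M^T)/\sqrt2$, so the release is a function of $(\hat g/\sigma_2,M/\sigma_3)$. This is a Gaussian vector with identity covariance, whose mean moves a distance $\Delta$ when $D$ is replaced by $D_{\pm z}$. In either direction, the log-likelihood ratio has law $\cN(\Delta^2/2,\Delta^2)$ under the distribution in its numerator. It therefore exceeds $\epsilon=\Delta^2/2+\Delta\sqrt{2\log(1/\delta)}$ with probability at most $\delta$. Outside that event the density ratio is at most $e^\epsilon$, which proves Statement 1. Statement 2 follows because $\epsilon$ increases with $\Delta$.

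\emph{Accuracy.} The noise $e$ is independent of $v$. So with probability at least $1-2\rho$, both $\|G\|\le\lambda/2$ and $|e^Tv|\le\sigma_2q\|v\|$. On this event $\frac12K\preceq\hat K\preceq\frac32K$, since $\hat K=K+G$ and $K\succeq\lambda I_d$.

The function $T$ is decreasing in the semidefinite order. If $a_i\ge0$ are the eigenvalues of $A^{1/2}K^{-1}A^{1/2}$, then $T(K/c)=\sum_i\log(1+ca_i)$, and this sum is concave in $c\ge0$ and vanishes at $c=0$. Hence
\[
\tfrac23T(K)\le T(\tfrac32K)\le T(\hat K)\le T(\tfrac12K)\le2T(K),
\]
which gives $|T(\hat K)-T(K)|\le\frac12T(\hat K)\le T(K)$. The expression inside the absolute value in \eqref{eq:report} thus differs from \eqref{eq:ratio} by at most $m$. It follows that
\[
\epsilon_1\le\bar\epsilon\le\epsilon_1+2m\le\epsilon_1+2T(K)+\frac{2\sigma_2q\|v\|}{\sigma^2}.
\]

For a GLM, \eqref{eq:foc} gives $g^Tv=-f'\,b^Tx$. Because $x$ is fixed, $|b^Tx|\le\sigma q\|x\|$ except with probability at most $\rho$. Multiplying by $|f'|$ yields $|g^Tv|\le\sigma q\|v\|$, regardless of how $f'$ depends on $b$. The triangle inequality in \eqref{eq:ratio} now gives
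\[
T(K)\le\epsilon_1+\frac{\|v\|^2}{2\sigma^2}+\frac{q\|v\|}{\sigma},
\]
and substituting this into the previous bound finishes the proof.
\end{proof}

\end{document}
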